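# The Sharp Detection Boundary for Joint Predictability with High Dimensional Mixed Roots

Claude

*Autonomous unpublished manuscript*

**Abstract**

Among many persistent control variables, a few will fit a stochastic trend by chance. This paper determines how much predictability such spurious fits can conceal. We test an arbitrary block of coefficients in a predictive regression with $n$ observations, $p$ regressors and at most $s$ active controls. The size of our test is controlled without any assumption on the dynamics of the regressors. Under mixed roots, it detects sparse or dense deviations on persistent regressors at Euclidean distance of order $s\log p/n$, with $s$ almost as large as $n$. We prove a matching lower bound. When $s=n^{o(1)}$ we also find the constant: the detection boundary is $2\sigma s\log p/n$, where $\sigma$ is the standard deviation of the regression error.

Key words: Local-to-Unity, Minimax Testing, Spurious Regression, Variance Ratio

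JEL code: C12, C22, C55

> "... a general test of whether the return can be predicted by any highly [persistent] variable."
>
> Lanne, Markku. "Testing the predictability of stock returns." Working paper abstract (2000).

## 1 Introduction

Macroeconomic databases often hold more series than time periods, and many of these series wander like random walks. Researchers want to know whether one group of them helps to predict an outcome once the others are controlled for. We study this question in the predictive regression

$$y_t=x_{t-1}^\top\beta^*+u_t,\qquad t=1,\dots,n, \tag{1}$$

where $x_t\in\mathbb R^p$ and $p$ may far exceed $n$. The null hypothesis is

$$\mathbb H_0:\ \beta_j^*=\beta_{0,j}\ \text{ for all } j\in\mathcal I. \tag{2}$$

The set $\mathcal I\subseteq\{1,\dots,p\}$ is arbitrary, and at most $s$ coefficients outside it are nonzero.

Mei (2024) proposed the IVX-desparsified-maximum (XDM) test of (2) for a mixture of stationary and local unit root (LUR) regressors. Theorem 2 of that paper gives its asymptotic size. It requires mixing innovations with exponential tails, conditional homoskedasticity, sparse auxiliary regressions, and $s=O(n^{(\theta\wedge(1-\theta))/4-\xi})$. Here $\xi>0$ and $\theta\in(0,1)$ is the IVX tuning parameter, so $s=o(n^{1/8})$ at best. Theorem 3 there gives consistency when some LUR coefficient deviates by $n^{-(1+\theta)/2}\log|\mathcal I|$, which is $n^{-3/4}\log|\mathcal I|$ at the recommended $\theta=1/2$. Dense alternatives, cointegration, long memory and bubbles are listed as open problems.

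We strengthen these size and power guarantees in three ways, using a *variance-ratio and sign* (VRS) test.

(i) **Size.** The null rejection probability tends to zero for all predetermined regressors and all $p$ and $s$. Cointegration, long memory, bubbles and conditional heteroskedasticity are allowed.

(ii) **Optimal rate.** The test detects every deviation on the LUR regressors whose *Euclidean* norm is of larger order than $s\log p/n$. The deviation may be spread over any number of coefficients, and $s$ may be as large as $n$ divided by a power of $\log n$. This rate is minimax.

(iii) **Optimal constant.** Let $s=n^{o(1)}$, and measure the deviation by the long-run standard deviation that remains after partialling out the controls. In Mei's model the test is consistent above $(2+\epsilon)\sigma s\log p/n$. When $\mathcal I$ contains a fixed fraction of the regressors, no test has nontrivial worst-case power at $(2-\epsilon)\sigma s\log p/n$.

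Rejecting whenever VRS or XDM rejects preserves the asymptotic size of XDM and adds these power guarantees to its own.

The results have three limits. VRS involves an exhaustive search, and we do not give a polynomial time algorithm. The constant is determined only for $s=n^{o(1)}$. Against a deviation in a single stationary coefficient XDM can have the better guarantee, which is why we also study the combined test.

**Literature review.** Mei and Shi (2024) derive LASSO rates under unit roots. Gao et al. (2024) test a fixed number of coefficients under mixed roots, and Chen et al. (2026) treat estimation under cointegration. Hill (2026) develops a maximum test for weakly dependent predictors. For independent data, minimax testing is studied by Ingster et al. (2010) and Carpentier and Verzelen (2021), and the cost of sparse nuisance parameters by Cai and Guo (2017). We know of no earlier sharp detection boundary in the presence of high dimensional persistent controls.

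Several of our ingredients are borrowed. Wright (2000) and Lanne (2002) detect a persistent predictor through the nonstationarity of residuals or of the outcome. Our statistics are the variance ratio of Lo and MacKinlay (1988) and the sign instrument of So and Shin (1999). We invert them as in Anderson and Rubin (1949), under a sparsity bound as in Gautier et al. (2018). Combining a calibrated test with one of vanishing size is the power enhancement principle of Fan et al. (2015). The proofs adapt the block small-ball method (Simchowitz et al., 2018), the converse argument of rate distortion theory (Berger, 1971), and soft covering (Wyner, 1975; Steinberg, 1998; Hayashi, 2006). Reeves et al. (2019) find a related information threshold for independent designs.

**Layout.** Section 2 constructs a confidence set and bounds its width. Section 3 presents the test, its size and power, and the lower bounds. Section 4 concludes. All proofs are in the Appendix.

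**Notations.** We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. The number of nonzero entries of $w$ is $\|w\|_0$. The operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between lines. "With probability approaching one" is shortened to "w.p.a.1". All limits are taken along arbitrary sequences of models that satisfy the assumptions with fixed constants.

## 2 A Confidence Set for High Dimensional Mixed Roots

### 2.1 Predictive Regression

Let $p\ge2$. Coverage and size rest on one assumption.

**Assumption 1.** *The variables $x_t$ and $u_t$ are adapted to a filtration $\{\mathcal F_t\}$. Moreover, $\mathbb E(u_t|\mathcal F_{t-1})=0$, $\mathbb Eu_t^4\le C$, and $n^{-1}\sum_{t=1}^nu_t^2\overset{p}{\to}\sigma^2$ for a constant $\sigma>0$.*

Throughout, $\widehat\sigma$ is a statistic such that

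$$\widehat\sigma\ge\sigma-o_p(1). \tag{3}$$

It need not be consistent. Any constant upper bound on $\sigma$ will do. A data-driven choice, with $y_0=0$, is

$$\widehat\sigma^2=n^{-1}\sum_{t=1}^n(y_t-y_{t-1})^2. \tag{4}$$

### 2.2 Variance Ratios and Signs

Write $u_t(b)=y_t-x_{t-1}^\top b$. Let $\mathcal P_H$ be the collection of blocks $\{(i-1)H+1,\dots,iH\}$ with $1\le i\le n/H$. The confidence set $\mathcal C$ consists of the vectors $b\in\mathbb R^p$ that pass two checks.

First, for every power of two $H\le n/\sqrt{\log n}$,

$$\sum_{B\in\mathcal P_H}\Big(\sum_{t\in B}u_t(b)\Big)^2\le\big\{1+(H/n)^{1/3}\big\}\min\Big\{\sum_{t=1}^nu_t(b)^2,\ 2n\widehat\sigma^2\Big\}. \tag{5}$$

Second, for every nonzero $w\in\mathbb Z^p$ with $\|w\|_\infty\le n^2$,

$$\Big|\sum_{t=1}^n\operatorname{sgn}(x_{t-1}^\top w)\,u_t(b)\Big|\le5\widehat\sigma\sqrt{n\|w\|_0\log(np)}. \tag{6}$$

Check (5) looks for a trend left in the residuals. Check (6) looks for a sparse index that predicts them. At $b=\beta^*$ the residuals are the true errors, so neither shrinkage bias nor Stambaugh bias arises.

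**Proposition 1.** *Under Assumption 1, $\Pr(\beta^*\in\mathcal C)\to1$. Furthermore, the statistic (4) satisfies (3).*

### 2.3 Error Bounds

To bound the width of $\mathcal C$ we need a model for the regressors:

$$x_{j,t}=\rho_jx_{j,t-1}+e_{j,t},\qquad e_t=\Phi\varepsilon_t,\qquad x_0=0. \tag{7}$$

**Assumption 2.** *Model (7) holds, and for some positive constants $c,C,r,\nu$:*

*(a) The process $\varepsilon_t$ is strictly stationary with mean zero, and its $p$ coordinate processes are mutually independent. For all $j$ and $a>0$, $\Pr(|\varepsilon_{j,t}|>a)\le Ce^{-ca}$ and $\sum_{d\in\mathbb Z}\mathbb E(\varepsilon_{j,t}\varepsilon_{j,t-d})\ge c$.*

*(b) The strong mixing coefficients of $\varepsilon_t$ satisfy $\alpha(d)\le C\exp(-cd^r)$.*

*(c) The eigenvalues of $\Phi\Phi^\top$ lie in $[c,C]$.*

*(d) $-1+c\le\rho_j\le1+C/n$ for all $j$, and $n^{1/\nu}\le p\le n^\nu$.*

The zero initial value and the lower bound on $p$ are also used in the proofs of Mei (2024). Part (d) admits every degree of mild integration between stationarity and a unit root. Feedback from $u_t$ to current and future regressors is unrestricted.

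Define

$$d_j(s)=(1-\rho_j)\vee\frac{s\log p}{n},\qquad \bar s_n=\frac{n}{(\log n)^{8+4/r}}.$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $1\le s\le\bar s_n$. There is a constant $C$ for which the following hold w.p.a.1.*

*(a) Let $\beta^\circ\in\mathbb R^p$ be nonrandom. Every $b\in\mathcal C$ with $\|b-\beta^\circ\|_0\le s$ satisfies*

$$\sum_{j=1}^p\frac{(b_j-\beta_j^*)^2}{d_j(s)^2}\le C\widehat\sigma^2.$$

*(b) Every $b\in\mathcal C$ with $\|b-\beta^*\|_0\le s$ satisfies*

$$\sum_{j=1}^p\frac{(b_j-\beta_j^*)^2}{d_j(s)}\le C\widehat\sigma^2\,\frac{s\log p}{n}.$$

*In addition, the statistic (4) is $O_p(1)$ whenever $\|\beta^*\|_2=O(1)$.*

Part (a) does not require $\beta^*$ or $\beta^\circ$ to be sparse. This is the source of power against dense alternatives.

## 3 Simultaneous Inference

### 3.1 The VRS Test

Extend $\beta_0$ to a $p$-vector by placing zeros outside $\mathcal I$. Given a sparsity bound $s\ge1$, the null set is

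$$\mathcal B_0=\{b\in\mathbb R^p:\ b_{\mathcal I}=\beta_{0,\mathcal I},\ \|b_{\mathcal I^c}\|_0\le s\}.$$

**Algorithm 1** (VRS test of (2)).

Step 1. Choose $s$ and compute $\widehat\sigma$.

Step 2. Search $\mathcal B_0$ for a vector that satisfies (5) and (6).

Reject $\mathbb H_0$ if there is none.

### 3.2 Theoretical Justifications

**Theorem 2.** *Under Assumption 1, if $\beta^*\in\mathcal B_0$ then the rejection probability of the VRS test tends to zero.*

For the sharp constant we return to the two types of roots and the joint weak dependence assumed by Mei (2024).

**Assumption 3.** *The process $(u_t,\varepsilon_t)$ is strictly stationary and satisfies the mixing bound in Assumption 2(b), and $\Pr(|u_t|>a)\le Ce^{-ca}$ for all $a>0$. Each regressor is either stationary, with $|\rho_j|\le1-c$, or LUR, with $|\rho_j-1|\le C/n$.*

Superscripts $(0)$ and $(1)$ mark the stationary and LUR subvectors. Let $\Omega$ be the long-run covariance matrix of $e_t^{(1)}$, and write $\|v\|_\Omega^2=v^\top\Omega v$. The strength of the persistent signal is

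$$\vartheta=\min_{b:\ b_{\mathcal I}=\beta_{0,\mathcal I}}\big\|(\beta^*-b)^{(1)}\big\|_\Omega.$$

The eigenvalues of $\Omega$ lie in a fixed interval $[c,C]$. Hence $\vartheta$ has the same order as the Euclidean deviation of the tested LUR coefficients, and equals it when $\Omega$ is the identity.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $\widehat\sigma=O_p(1)$, and $1\le s\le\bar s_n$. The VRS test rejects w.p.a.1 under any one of the following conditions.*

*(a) $\displaystyle\sum_{j\in\mathcal I}(\beta_j^*-\beta_{0,j})^2/d_j(s)^2\to\infty$.*

*(b) The number $k=s+\|\beta^*-\beta_0\|_0$ is at most $\bar s_n$, and $\displaystyle\frac{n}{k\log p}\sum_{j\in\mathcal I}(\beta_j^*-\beta_{0,j})^2/d_j(k)\to\infty$.*

*(c) Assumption 3 holds, $s=n^{o(1)}$, $\|\beta^*-\beta_0\|_0\le n^{1/4}$, and for some fixed $\epsilon>0$,*

$$\vartheta\ge(2+\epsilon)\,\frac{\sigma s\log p}{n}.$$

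For LUR regressors, part (a) gives the Euclidean rate $s\log p/n$. It depends neither on $|\mathcal I|$ nor on how many coefficients deviate. For stationary regressors, part (b) gives $\sqrt{k\log p/n}$, the usual sparse rate for independent data. The test uses no knowledge of the roots or of $\Omega$.

**Corollary 1.** *Take any test whose rejection probability tends to $\alpha$ under a sequence of null models covered by Theorem 2. The test that rejects when either this test or VRS rejects has the same limiting size $\alpha$. It is consistent wherever either component is.*

*Remark 1.* Apply Corollary 1 to XDM under the conditions of Mei (2024), with $s=\lceil n^{(\theta\wedge(1-\theta))/4}\rceil$. For every $\theta$, the rate $s\log p/n$ is smaller than $n^{-(1+\theta)/2}$ by a power of $n$. With a bounded $s$ and $\theta=1/2$, the detectable LUR deviation falls from $n^{-3/4}\log|\mathcal I|$ in the sup-norm to $\log p/n$ in the Euclidean norm.

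### 3.3 Lower Bounds

Set $\beta_0=0$. In the *benchmark model*, all $\rho_j=1$ and all $u_t$ and $e_{j,t}$ are independent standard normal variables. It satisfies Assumptions 1–3 with $\sigma=1$ and $\vartheta=\|\beta_{\mathcal I}^*\|_2$. We say that a test has level $\alpha$ over a class if its largest rejection probability in that class is at most $\alpha+o(1)$.

**Theorem 4.** *Fix $\xi\in(0,1/2)$ and let $p\le n^\nu$. Put $m=|\mathcal I|\wedge(p-|\mathcal I|)$ in (a) and (b), and $m=p-|\mathcal I|$ in (c). Suppose $m\ge n^\xi$, $1\le s\le m^{1/2-\xi}$ and $s\log m\le n$. Consider any test of level $\alpha$ over the benchmark models with $\beta^*\in\mathcal B_0$. Its power is at most $\alpha+o(1)$ at some benchmark alternative of each of the following kinds.*

*(a) $\beta^*_{\mathcal I^c}=0$, $\|\beta^*\|_0=s$ and $\vartheta=\xi s\log m/n$.*

*(b) If $s=n^{o(1)}$ and $\epsilon\in(0,2)$ is fixed: $\beta^*_{\mathcal I^c}=0$, $\|\beta^*\|_0=s$ and $\vartheta=(2-\epsilon)s\log m/n$.*

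*(c) If the test has level $\alpha$ over all models with $\beta^*\in\mathcal B_0$ and $u_t|\mathcal F_{t-1}\sim\mathcal N(0,1)$: $\|\beta^*_{\mathcal I^c}\|_0=s$, and $\beta^*_{\mathcal I}$ has a single nonzero entry $cs\log m/n$, where $c>0$ depends only on $\xi$.*

Part (a) shows that the LUR rate in Theorem 3(a) is minimax, including its logarithm. Since that alternative has no active controls, the dependence on the bound $s$ cannot be removed by adaptation. Part (b) and Theorem 3(c) give the exact boundary when $\log m\sim\log p$. Part (c) shows that, for tests as robust as VRS, one persistent coefficient is as hard to test as arbitrarily many.

*Remark 2.* The constant has a simple interpretation. A random walk with innovation standard deviation $\vartheta$, observed in noise, carries about $n\vartheta/(2\sigma)$ nats of information. Choosing $s$ out of $p$ controls supplies about $s\log p$ nats. Unrelated controls can imitate the signal when the second quantity exceeds the first.

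## 4 Conclusion

Joint hypotheses in a high dimensional predictive regression can be tested without modeling the regressors. Under mixed roots this robustness costs nothing in the Euclidean detection boundary for persistent predictors. That boundary has order $s\log p/n$, and constant $2\sigma$ when $s=n^{o(1)}$.

It remains open whether a polynomial time test attains the boundary, and what the constant is when $s$ grows like a power of $n$. We also make no optimality claim for dense deviations on stationary or mildly integrated regressors, and we have not studied finite sample performance.

# Appendix

## A Proofs

We take $n$ sufficiently large throughout. Under Assumption 2, put

$$\ell=s\log p,\qquad g=\lceil(\log n)^{2/r}\rceil,\qquad h_j=\frac1{(1-\rho_j)\vee n^{-1}}\in[1/2,n].$$

Treating $\rho_j<0$, $0\le\rho_j\le1-1/n$ and $\rho_j>1-1/n$ separately gives

$$|\rho_j|^i\le Ce^{-ci/h_j}\quad(0\le i\le n),\qquad \sum_{i=0}^{m-1}\rho_j^i\ge c(m\wedge h_j)\quad(1\le m\le n). \tag{A.1}$$

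There is a sequence $1\le\Lambda=n^{o(1)}$ such that w.p.a.1, for all $j$, $t$ and all blocks $B$,

$$|e_{j,t}|\le\Lambda,\qquad |x_{j,t}|\le\Lambda\sqrt{h_j},\qquad \Big|\sum_{t\in B}x_{j,t-1}\Big|\le\Lambda h_j\sqrt{|B|}. \tag{A.2}$$

Indeed, by (A.1) and Lemma A.1(a) in Section A.3, each variable divided by its stated scale has bounded moments of every order. There are polynomially many such variables, so their maximum is $o_p(n^a)$ for every $a>0$. Under Assumption 3 we include $|u_t|\le\Lambda$ in (A.2).

### A.1 Proofs for Section 2

#### A.1.1 Preparatory Proposition

Define the norms

$$N_{1,H}(w)^2=\sum_jw_j^2(H\wedge h_j),\qquad N_{2,H}(w)^2=\sum_jw_j^2(H\wedge h_j)^2.$$

**Proposition A.1.** *Under Assumption 2 there are a constant $c>0$ and an event $\mathcal A$ with $\Pr(\mathcal A)\to1$ that have the following property. For any nonrandom $w$ and any power of two $H\in[g^2(\log n)^6,n]$, the probability that $\mathcal A$ occurs and either of*

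$$\sum_{t=1}^n|x_{t-1}^\top w|\ge cnN_{1,H}(w), \tag{A.3}$$

$$\sum_{B\in\mathcal P_H}\Big(\sum_{t\in B}x_{t-1}^\top w\Big)^2\ge cnN_{2,H}(w)^2 \tag{A.4}$$

*fails is at most $2\exp(-cn/H)$.*

*Proof.* Let $\mathcal E_t=\sigma(\varepsilon_i:i\le t)$. Let $\mathcal A_t\in\mathcal E_t$ be the event in Lemma A.1(b), intersected with the event that $\mathbb E(\varepsilon_{j,i}^4|\mathcal E_t)\le2(\log n)^8$ for all $j$ and $t<i\le n$. Truncation at $(\log n)^2$, the tail bound and Markov's inequality show that $\mathcal A=\bigcap_{t=0}^n\mathcal A_t$ holds w.p.a.1.

Fix $w\ne0$ and a block $\{t+1,\dots,t+H\}$. We treat two variables together.

- Case 1: $Y=w^\top x_{t+m}$ with $H/2\le m<H$. Put $\phi_j(i)=\rho_j^i$ and $v=N_{1,H}(w)$.
- Case 2: $Y=\sum_{i=0}^{m}w^\top x_{t+i}$ with $m=H-1$. Put $\phi_j(i)=\sum_{l=0}^i\rho_j^l$ and $v=\sqrt H\,N_{2,H}(w)$.

Up to an $\mathcal E_t$-measurable term, $Y=\sum_{i=0}^{m-1}a_i^\top e_{t+m-i}$, where $a_i=(w_j\phi_j(i))_{j\in[p]}$. Let $Y_{\rm far}$ collect the terms with $i<m-g$, and let $Y_{\rm near}$ collect the rest. Note that $m-g\ge H/4$. In both cases (A.1) gives

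$$\sum_{i<m}\|a_i\|_2^2\le Cv^2,\qquad \max_{H/4\le i<m}\|a_i\|_2^2\le Cv^2/H.$$

*The near part.* Given $\mathcal E_t$, the coordinates of $\varepsilon$ remain independent. On $\mathcal A_t$, the conditionally centered $Y_{\rm near}$ therefore has conditional $L_4$ norm at most $Cg(\log n)^2v/\sqrt H=o(v)$.

*The far part.* Lemma A.1(a) gives $\mathbb EY_{\rm far}^4\le Cv^4$. The spectral densities of the $\varepsilon_{j,t}$ are uniformly Lipschitz by mixing, and bounded below at zero. They are thus bounded below on a fixed interval $[-\omega_0,\omega_0]$. With $\widehat\phi_j(\omega)=\sum_{l<m-g}\phi_j(l)e^{\mathrm il\omega}$, Assumption 2(c) yields

$$\mathbb EY_{\rm far}^2\ge c\sum_jw_j^2\int_{-\omega_0}^{\omega_0}|\widehat\phi_j(\omega)|^2\,d\omega.$$

Write $\mu_j=H\wedge h_j$. We have $|\widehat\phi_j(\omega)|\ge\widehat\phi_j(0)-|\omega|\sum_{l<m-g}l|\phi_j(l)|$. By (A.1), this is at least $c\mu_j-C|\omega|\mu_j^2$ in Case 1 and at least $cH\mu_j-C|\omega|H^2\mu_j$ in Case 2. Integrating over $|\omega|\le c'/\mu_j$ and $|\omega|\le c'/H$ respectively, for a small $c'$, gives $\mathbb EY_{\rm far}^2\ge cv^2$.

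*One block.* By Lemma A.1(b), on $\mathcal A_t$ the variable $Y$ has conditional variance at least $cv^2$ and conditional fourth central moment at most $Cv^4$. Whatever its conditional mean, it follows that

$$\mathbb E(Y^2|\mathcal E_t)\ge cv^2,\qquad \mathbb E(Y^4|\mathcal E_t)\le C\{\mathbb E(Y^2|\mathcal E_t)\}^2.$$

The Paley–Zygmund inequality gives $\Pr(|Y|\ge cv\,|\,\mathcal E_t)\ge c$.

In Case 1, the fraction of $m\in[H/2,H)$ with $|w^\top x_{t+m}|\ge cv$ has conditional mean at least $c$. It is therefore at least $c/2$ with conditional probability at least $c/2$. Consequently, there is $c_0>0$ such that each of the events

$$\sum_{i=0}^{H-1}|w^\top x_{t+i}|\ge cHN_{1,H}(w),\qquad \Big(\sum_{i=0}^{H-1}w^\top x_{t+i}\Big)^2\ge cHN_{2,H}(w)^2$$

has conditional probability at least $c_0$ on $\mathcal A_t$.

*All blocks.* Let $M=\lfloor n/H\rfloor$. By Azuma's inequality, the probability that $\mathcal A$ occurs and a given one of these events occurs in fewer than $c_0M/2$ blocks is at most $\exp(-c_0^2M/8)$. Summing over the successful blocks proves the claim. □

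#### A.1.2 Proof of Main Results

*Proof of Proposition 1.* Let $\sigma_t^2=\mathbb E(u_t^2|\mathcal F_{t-1})$. The martingale differences $u_t^2-\sigma_t^2$ have bounded variance, so $n^{-1}\sum_t\sigma_t^2\overset p\to\sigma^2$. Hence w.p.a.1

$$n\sigma^2/2\le\sum_tu_t^2\le2n\widehat\sigma^2,\qquad \sum_t(u_t^2+\sigma_t^2)\le3n\sigma^2,\qquad 25\widehat\sigma^2\ge18\sigma^2.$$

We work on this event.

For (5), let $S_{t-1}$ be the sum of the errors that precede $t$ in its block, and zero if $t$ lies in no block. At $b=\beta^*$ the left side of (5) is at most $\sum_tu_t^2+2\sum_tu_tS_{t-1}$. The Cauchy–Schwarz and Burkholder inequalities give $\mathbb E(u_t^2S_{t-1}^2)\le CH$, so the martingale $\sum_tu_tS_{t-1}$ has variance at most $CnH$. By Chebyshev's inequality, (5) fails with probability at most $C(H/n)^{1/3}$. The sum of these bounds over the admissible $H$ is $O((\log n)^{-1/6})$.

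For (6), we use Theorem 2.1 of Bercu and Touati (2008). A square integrable martingale started at zero, with quadratic variation $[M]$ and predictable variation $\langle M\rangle$, satisfies

$$\Pr\big(|M_n|\ge a,\ [M]_n+\langle M\rangle_n\le v\big)\le2\exp\{-a^2/(2v)\}\qquad\text{for all }a,v>0.$$

Take $v=3n\sigma^2$ and $a^2=18n\sigma^2k\log(np)$. For a given $w$ with $\|w\|_0=k$, check (6) fails with probability at most $2(np)^{-3k}$. There are at most $(2n^2p)^k\le(np)^{2k}$ such vectors. Summing over $k\ge1$ proves coverage.

For (4), write $y_t-y_{t-1}=u_t+q_{t-1}$, where $q_{t-1}$ is $\mathcal F_{t-1}$-measurable. The inequality of Dubins and Savage (1965) states that, for $a,v>0$, a sum of conditionally centered variables with finite conditional variances satisfies

$$\Pr(M_n\ge a\langle M\rangle_n+v)\le1/(1+av).$$

Apply it to $M_n=-2\sum_tq_{t-1}u_t$ with $a=n^{-2/3}/4$ and $v=n^{5/6}$. Bounded fourth moments give $\max_t\sigma_t^2\le n^{2/3}$ w.p.a.1. Thus $M_n\le\sum_tq_{t-1}^2+n^{5/6}$ w.p.a.1, which says that $n\widehat\sigma^2\ge\sum_tu_t^2-n^{5/6}$. □

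*Proof of Theorem 1.* Let $K$ be a large constant and choose a power of two $H$ with $K\ell\le n/H<2K\ell$. This $H$ is admissible in (5) and in Proposition A.1, and $H\wedge h_j\ge1/\{2Kd_j(s)\}$. We work on the intersection of $\mathcal A$, (A.2) and $\{\beta^*\in\mathcal C\}$. Write $\delta=\beta^*-b$.

(a) The vector $\delta$ lies in one of at most $p^s$ nonrandom subspaces, each spanned by $\beta^*-\beta^\circ$ and at most $s$ coordinate vectors. Cover the $N_{2,H}$-unit sphere of each subspace by a net of mesh $(n^2p)^{-1}$. The nets have at most $p^s(3n^2p)^{s+1}\le e^{C\ell}$ points in total, with $C$ free of $K$. For large $K$, (A.4) therefore holds at all net points w.p.a.1.

Let $F(w)$ be the square root of the left side of (A.4). It is a seminorm, and (A.2) gives $F(w)\le n^2\|w\|_1\le2n^2\sqrt p\,N_{2,H}(w)$. Moving to the nearest net point changes $F$ by at most 2. Hence $F(w)\ge c\sqrt nN_{2,H}(w)$ on all the subspaces. Applying (5) to both $b$ and $\beta^*$ gives $F(\delta)\le4\sqrt n\,\widehat\sigma$. Thus $N_{2,H}(\delta)\le C\widehat\sigma$, which proves (a).

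(b) At most $e^{C\ell}$ integer vectors have $\|w\|_0\le s$ and $\|w\|_\infty\le n^2$. For large $K$, (A.3) holds for all of them w.p.a.1.

Given $\delta\ne0$, put $\lambda=n^2/\|\delta\|_\infty$ and round $\lambda\delta$ to the nearest integer vector $w$. Then $\|w-\lambda\delta\|_1\le s\le n$ and $N_{1,H}(w)\ge n^2/2$. In particular, $N_{1,H}(\lambda\delta)\le2N_{1,H}(w)$. By (A.2) and (A.3),

$$\lambda\sum_t\operatorname{sgn}(x_{t-1}^\top w)\,x_{t-1}^\top\delta\ge cnN_{1,H}(w)-n^{5/2}\Lambda\ge c'n\lambda N_{1,H}(\delta).$$

Applying (6) to both $b$ and $\beta^*$ bounds the sum on the left by $10\widehat\sigma\sqrt{ns\log(np)}$. This proves (b).

Finally, $(1-\rho_j)^2\sum_{i\le n}\rho_j^{2i}\le C$ by (A.1). Lemma A.1(a) then gives $\mathbb E\{(x_t-x_{t-1})^\top\beta^*\}^2\le C\|\beta^*\|_2^2$, and the last claim follows. □

### A.2 Proofs for Section 3

#### A.2.1 Size and Power

*Proofs of Theorem 2 and Corollary 1.* Under the null, VRS can reject only if $\beta^*\notin\mathcal C$. Both statements follow from Proposition 1. □

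*Proof of Theorem 3(a) and (b).* If the test does not reject, there is some $b\in\mathcal C\cap\mathcal B_0$. It satisfies $b_{\mathcal I}=\beta_{0,\mathcal I}$, $\|b-\beta_0\|_0\le s$ and $\|b-\beta^*\|_0\le k$. For (a), apply Theorem 1(a) with $\beta^\circ=\beta_0$. For (b), apply Theorem 1(b) with $k$ in place of $s$. □

*Proof of Theorem 3(c).* Rescale $y$ so that $\sigma=1$. We show that no null vector passes (5) at one suitably chosen block length.

*Step 1: constants.* Choose $\kappa>0$ so small that $2\log(1+\tau/2)>2\tau/(2+\epsilon)$ on $[\kappa,2\kappa]$. Next choose a large integer $d$ and $c_*>0$ such that, for all $\tau\in[\kappa,2\kappa]$,

$$2\Big(1-\frac1d\Big)\log\Big(1+\frac\tau2\Big)-\frac{2\tau}{2+\epsilon}-\frac{3+\log(4d)}d\ge c_*. \tag{A.5}$$

Choose $T$ with $\mathbb E(T\wedge\chi^2_{d-1})>d-2$. Let $H$ be the power of two for which

$$\tau:=(2+\epsilon)\ell H/n\in(\kappa,2\kappa].$$

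This $H$ is admissible in (5). It satisfies $H=n^{1-o(1)}$, $H/n\to0$ and $H\vartheta\ge\tau$.

*Step 2: reduction to a finite set.* For $b\in\mathcal B_0$, the vector $\delta=\beta^*-b$ has at most $2n^{1/4}$ nonzero entries. By Theorem 1, uniformly over $b\in\mathcal C\cap\mathcal B_0$,

$$\|\delta^{(1)}\|_2=O_p(1/H),\qquad \|\delta^{(0)}\|_1=O_p(n^{-1/4}\sqrt{\log n}).$$

It thus suffices, for each fixed $K$, to exclude w.p.a.1 all $b\in\mathcal B_0$ with $\|\delta^{(1)}\|_2\le K/H$ and $\|\delta^{(0)}\|_1\le n^{-1/5}$. For these $b$ we have $\|\delta^{(1)}\|_1\le n^{-7/8+o(1)}$, so (A.2) gives $\max_t|x_{t-1}^\top\delta|=o(1)$. If such a $b$ passes (5), then

$$\frac Hn\sum_{B\in\mathcal P_H}\Big(H^{-1/2}\sum_{t\in B}u_t(b)\Big)^2\le1+o_p(1), \tag{A.6}$$

where the remainder is uniform in $b$.

For each of the at most $p^s$ supports of $b_{\mathcal I^c}$, the corresponding vectors $\delta^{(1)}$ lie in a ball of radius $K/H$ in an affine space of dimension at most $s$. Take a maximal $(H\ell^2\Lambda)^{-1}$-separated subset of them, and let $\mathcal V$ be the union of these subsets. Since $s=n^{o(1)}$,

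$$\log|\mathcal V|\le s\log p+s\log(CK\ell^2\Lambda)=(1+o(1))\ell. \tag{A.7}$$

By (A.2), dropping $\delta^{(0)}$ changes each normalized block sum in (A.6) by at most $C\Lambda n^{-1/5}$. Replacing $\delta^{(1)}$ by the nearest point $v$ of its subset changes it by at most $\sqrt{sn/H}/\ell^2=o(1)$. It is therefore enough to show that w.p.a.1

$$\min_{v\in\mathcal V}\ \frac Hn\sum_{B\in\mathcal P_H}\Big(H^{-1/2}\sum_{t\in B}\big(u_t+v^\top x^{(1)}_{t-1}\big)\Big)^2\ge1+c_*/2. \tag{A.8}$$

*Step 3: a small family of reference directions.* Let $\mathcal S$ be the space of vectors supported on the LUR coordinates outside $\mathcal I$. All $v\in\mathcal V$ have the same component $v_0$ that is $\Omega$-orthogonal to $\mathcal S$, and $\|v_0\|_\Omega=\vartheta$.

The long-run covariance between $u_t$ and $\eta^\top e_t^{(1)}$ is a linear functional of $\eta\in\mathcal S$. Let $w\in\mathcal S$ be its representer in the $\Omega$ inner product, rescaled to unit norm. Set $w=0$ if the functional vanishes. Decompose

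$$v=v_0+aw+\eta,\qquad \eta\in\mathcal S,\quad \eta^\top\Omega w=0,$$

with $a=0$ if $w=0$. Then $\eta^\top e_t^{(1)}$ has zero long-run covariance with each of $u_t$, $v_0^\top e_t^{(1)}$ and $w^\top e_t^{(1)}$.

Round $a$ to the nearest multiple $\bar a$ of $(H\ell)^{-1}$, and put $\bar v=v_0+\bar aw$. As $v$ ranges over $\mathcal V$, the vector $\bar v$ takes only $O(\ell)$ values. Moreover,

$$\omega_v:=H\|\bar v\|_\Omega\in[\tau,CK+1].$$

*Step 4: one group of blocks.* Arrange the blocks into $G=\lfloor n/(dH)\rfloor$ groups of $d$ consecutive blocks. Group $i$ begins after date $t_i=(i-1)dH$. Let $\mathcal E_t$ and $\mathcal A_t$ be as in Lemma A.1 for the process $(u_t,\varepsilon_t)$.

The $d$ normalized block sums of $u_t+v^\top x^{(1)}_{t-1}$ in group $i$ form a vector with three parts:

- an $\mathcal E_{t_i}$-measurable part $m_i(v)$;
- a part generated by the shocks dated in $(t_i,t_i+g]$;
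- a part $F_i(v)$ generated by the later shocks, which is $\mathcal E_{t_{i+1}}$-measurable.

By (A.2), the middle part is at most $Cg\Lambda(H^{-1/2}+\sqrt H\|v\|_1)=o(1)$, uniformly over $i$ and $v\in\mathcal V$.

With the matrices $P$ and $\Sigma(\omega)$ of Lemma A.2, define

$$Q_i(\bar v)=T\wedge\big\|\Sigma(\omega_v)^{-1/2}PF_i(\bar v)\big\|_2^2,$$

$$\Psi_i(v)=\exp\Big\{-\tfrac12\big\|P\{m_i(v)+F_i(v)\}\big\|_2^2+\tfrac12Q_i(\bar v)\Big\}.$$

We claim that for large $n$, all $i$ and all $v\in\mathcal V$, on $\mathcal A_{t_i}$,

$$\mathbb E\{Q_i(\bar v)|\mathcal E_{t_i}\}\ge d-2,\qquad \mathbb E\{\Psi_i(v)|\mathcal E_{t_i}\}\le\psi:=2\sqrt d\,(1+\tau/2)^{-(d-1)}. \tag{A.9}$$

It suffices to verify this along subsequences of an arbitrary sequence of indices $i$, vectors $v$ and outcomes in $\mathcal A_{t_i}$. Pass to a subsequence on which $\tau$ converges, and on which the long-run covariance matrix of

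$$\big(u_t,\ H\bar v^\top e_t^{(1)},\ H(v-\bar v)^\top e_t^{(1)}\big)$$

converges. Let $(U,W,W')$ be a Brownian motion with the limiting covariance. Then $\operatorname{var}U(1)=1$ and $\operatorname{var}W(1)=\omega^2$, where $\omega=\lim\omega_v$. By Step 3 and $H|a-\bar a|\le1/\ell$, the process $W'$ is independent of $(U,W)$.

Put $z=(t-t_i)/H$. For $t>t_i+g$, the coefficients of $u_t$ and $e_t^{(1)}$ in the $l$th entry of $F_i(v)$ are

$$H^{-1/2}\mathbf 1\{l-1<z\le l\}\qquad\text{and}\qquad H^{-1/2}\big[\{1\wedge(l-z)_+\}Hv+o(1)\big].$$

The remainder is in Euclidean norm, and arises from $\rho_j^q=1+O(H/n)$ for $q\le dH$. The same formula holds for $\bar v$. Autocovariances are uniformly summable by mixing. Hence the covariance matrix of $(F_i(\bar v),F_i(v)-F_i(\bar v))$ converges to that of $(Y,V)$, where

$$Y_l=U(l)-U(l-1)+\int_{l-1}^lW(z)\,dz,\qquad V_l=\int_{l-1}^lW'(z)\,dz.$$

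By Lemma A.1(a), cumulants of order $q\ge3$ of any fixed linear combination are $O(H^{1-q/2})$. By Lemma A.1(b), conditional and unconditional moments have the same limits. The method of moments shows that the conditional law converges weakly to that of $(Y,V)$.

The variables $Q_i$ and $\Psi_i$ are bounded Lipschitz functions of this pair, uniformly in the shift $m_i(v)$, and these functions are uniformly continuous in $\omega_v$. The first bound in (A.9) now follows from the choice of $T$. For the second, $PY\sim\mathcal N(0,\Sigma(\omega))$ is independent of $V$. Integrating against the density of $PY$ gives, for every $m\in\mathbb R^d$,

$$\mathbb E\exp\Big\{-\tfrac12\|P(m+V+Y)\|_2^2+\tfrac12\|\Sigma(\omega)^{-1/2}PY\|_2^2\Big\}=\{\det\Sigma(\omega)\}^{-1/2}.$$

Truncation at $T$ only lowers the left side. Lemma A.2 and $\omega_v\ge\tau$ complete the proof of (A.9).

*Step 5: all groups.* The number $G$ is of exact order $\ell$, and $\bar v$ takes $O(\ell)$ values. Azuma's inequality and (A.9) therefore give, w.p.a.1,

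$$\sum_{i=1}^GQ_i(\bar v)\ge G(d-3)\qquad\text{for all }v\in\mathcal V.$$

Iterated conditioning gives $\mathbb E\prod_i\{\Psi_i(v)\mathbf 1_{\mathcal A_{t_i}}\}\le\psi^G$. By Markov's inequality and a union bound, $\prod_i\Psi_i(v)\le\ell|\mathcal V|\psi^G$ for all $v\in\mathcal V$ w.p.a.1. Take logarithms, and use (A.7) and $\|P\|_{\rm op}=1$. We obtain

$$\sum_{i=1}^G\|m_i(v)+F_i(v)\|_2^2\ge G\Big\{d-3-\log(4d)+2(d-1)\log\Big(1+\frac\tau2\Big)\Big\}-(2+o(1))\ell.$$

Now multiply by $H/n$. Since $GdH/n\to1$ and $\ell H/n=\tau/(2+\epsilon)$, inequality (A.5) shows that the right side becomes at least $1+c_*-o(1)$. Restoring the negligible middle parts proves (A.8). □

#### A.2.2 Lower Bounds

*Proof of Theorem 4.* Let $E$ be the $n\times p$ matrix with rows $e_t^\top$, and let $R$ be the $n\times n$ matrix with $R_{t,i}=\mathbf 1\{i<t\}$. Under unit roots, $y=RE\beta^*+u$. We may let the test observe $(y,E)$. We write $\mathrm{MI}$ for mutual information.

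We first show that

$$\log\det(I+\vartheta^2RR^\top)\le n\vartheta\qquad\text{for }0\le\vartheta\le1. \tag{A.10}$$

Let $J$ have ones on its first subdiagonal and zeros elsewhere, and put $D=I-J$. Then $R=JD^{-1}$ and $\det D=1$, so the determinant in (A.10) is at most $\det(D^\top D+\vartheta^2I)$. Put $D_\vartheta=e^{\vartheta/2}I-e^{-\vartheta/2}J$. The matrix $D_\vartheta^\top D_\vartheta-D^\top D-\vartheta^2I$ is diagonal. Its entries equal $2\cosh\vartheta-2-\vartheta^2$ or $e^\vartheta-1-\vartheta^2$, both of which are nonnegative. Since $\det(D_\vartheta^\top D_\vartheta)=e^{n\vartheta}$, (A.10) follows.

Put $q=\lfloor m/s\rfloor\ge m/(2s)$. Within a set of at least $m$ coordinates, fix $s$ disjoint groups of size $q$. Let $S$ contain one uniformly chosen coordinate from each group, and let $v_S=s^{-1/2}\mathbf 1_S$.

*Parts (a) and (b).* Draw $\beta^*=\vartheta v_S$, using groups inside $\mathcal I^c$ for the null and groups inside $\mathcal I$ for the alternative. In both cases $y=\vartheta Rf+u$ with $f=Ev_S\sim\mathcal N(0,I)$. By (A.10), $\mathrm{MI}(y;f)\le n\vartheta/2$.

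Apply Lemma A.3 with $\zeta=y$. In (a), take $\lambda=1$, so that the quantity in (A.11) is at most $2s^2m^{\xi-1}\to0$. In (b), take $\lambda=\epsilon/2$, so that it is at most $2s^2m^{-\epsilon^3/8}\to0$.

Both mixtures thus approach the same law in total variation, namely the law under which $y\sim\mathcal N(0,I+\vartheta^2RR^\top)$ is independent of $E$. The average power is at most the average null rejection probability plus $o(1)$. Some alternative in the mixture therefore has power at most $\alpha+o(1)$.

*Part (c).* Fix $j\in\mathcal I$ and let $e$ be column $j$ of $E$. Draw $S$ inside $\mathcal I^c$ and put $f=Ev_S$. For a small constant $\gamma>0$, set

$$\ell_0=s\log m,\qquad a=\gamma\ell_0/n,\qquad L=\lfloor n/\ell_0\rfloor.$$

The alternative is the benchmark model with $\beta_j^*=\gamma a$ and $\beta^*_{\mathcal I^c}=a\sqrt{1-\gamma^2}\,v_S$. Under it,

$$\operatorname{var}(e)=I,\qquad \operatorname{var}(y)=I+a^2RR^\top,\qquad \mathbb E(ye^\top)=\gamma aR.$$

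Moreover, (A.10) gives $\mathrm{MI}((y,e);f)\le\gamma\ell_0/2$.

We now build a null model with the same law of $(y,e)$. Define $n\times n$ matrices by

$$A_{i,t}=\frac{\gamma}{L\wedge t}\mathbf 1\{t-L<i\le t\},\qquad B=a(\gamma R-RA).$$

Each column of $A$ sums to $\gamma$. Hence $B_{i,t}=0$ unless $t-L<i\le t$, and $|B_{i,t}|\le\gamma a$. This gives

$$\|B\|_{\rm op}\le\gamma^2,\qquad \|B\|_F^2\le\gamma^4\ell_0.$$

The matrix $A^\top/\gamma$ is entrywise dominated by the sum of a moving average matrix and the Cesàro matrix. The first has norm at most 1, and the second has norm at most 2 by Hardy's inequality. Thus

$$\|A\|_{\rm op}\le3\gamma,\qquad \|A\|_F^2=\gamma^2\sum_{t=1}^n(L\wedge t)^{-1}\le C\gamma^2\ell_0.$$

For small $\gamma$, the matrix $\Gamma=A^\top A+B^\top B$ has norm at most $1/2$.

Let $u$, $z$ and all columns of $E$ other than $e$ be independent $\mathcal N(0,I)$ vectors. Define

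$$e=A^\top f+B^\top u+(I-\Gamma)^{1/2}z,\qquad y=aRf+u.$$

Here $\beta^*=av_S\in\mathcal B_0$. We have $\mathbb E(u_ie_t)=B_{i,t}=0$ for $t<i$. By joint normality, $u_i$ is independent of all earlier errors and regressors, so the model belongs to the null class in (c). Also $\operatorname{var}(e)=I$, $\operatorname{var}(y)=I+a^2RR^\top$ and $\mathbb E(ye^\top)=aRA+B=\gamma aR$. The law of $(y,e)$ is therefore the same as under the alternative.

By the chain rule and (A.10), in this null model

$$\mathrm{MI}((y,e);f)\le\mathrm{MI}(y;f)+\mathrm{MI}(e;(f,u))\le\frac{\gamma\ell_0}2-\frac12\log\det(I-\Gamma)\le\frac{\gamma\ell_0}2+\operatorname{tr}\Gamma\le C\gamma\ell_0.$$

Choose $\gamma$ so that the mutual information is at most $\xi\ell_0/2$ in both models. Lemma A.3, with $\zeta=(y,e)$ and $\lambda=1$, shows that the two mixtures approach a common law. The conclusion follows as before, with $c=\gamma^2$. □

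### A.3 Technical Lemmas

**Lemma A.1.** *Let $\zeta_t=\varepsilon_t$ under Assumption 2, or $\zeta_t=(u_t,\varepsilon_t^\top)^\top$ under Assumptions 1–3. Put $\mathcal E_t=\sigma(\zeta_i:i\le t)$, and consider linear forms $Y=\sum_{i=1}^na_i^\top\zeta_i$ with nonrandom coefficients.*

*(a) For each $q\ge2$, the $q$th cumulant of $Y$ is at most $C_q\sum_i\|a_i\|_2^q$ in absolute value.*

*(b) There are events $\mathcal A_t\in\mathcal E_t$ with $\Pr(\bigcap_{t=0}^n\mathcal A_t)\to1$ such that the following holds for each fixed $q$ and all large $n$. On $\mathcal A_t$, every $Y$ with $a_i=0$ for $i\le t+g$ satisfies*

$$|\mathbb E(Y^q|\mathcal E_t)-\mathbb EY^q|\le n^{-1}\Big(\sum_i\|a_i\|_2^2\Big)^{q/2}.$$

*Proof.* We use the inequality of Davydov (1968). If $Z$ and $Z'$ depend on a past and a future that are $d$ periods apart, then $|\operatorname{cov}(Z,Z')|\le C\alpha(d)^{1/2}\|Z\|_{L_4}\|Z'\|_{L_4}$. Set $\alpha(0)=1$.

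(a) Independence of the coordinates of $\varepsilon_t$ and the tail bounds give $\|a^\top\zeta_t\|_{L_q}\le C_q\|a\|_2$ for every $q$. Consider dates $i_1\le\dots\le i_q$ whose largest consecutive gap is $d$. The joint cumulant of the $a_{i_l}^\top\zeta_{i_l}$ is a polynomial in their mixed moments. It vanishes if the variables on the two sides of that gap are made independent. By Davydov's inequality it is therefore bounded by

$$C_q\alpha(d)^{1/2}\prod_l\|a_{i_l}\|_2\le C_q\alpha(d)^{1/2}\sum_l\|a_{i_l}\|_2^q.$$

A given date belongs to at most $C_q(d+1)^{q-1}$ tuples with largest gap $d$. Summing over $d$ proves (a).

(b) Let $D=\lceil\sqrt{\log n}\rceil$, and let $\Pi$ be a monomial of degree at most $D$ in the coordinates of $\zeta_{t+g+1},\dots,\zeta_n$. Apply Davydov's inequality to $\Pi$ and the sign of $\mathbb E(\Pi|\mathcal E_t)-\mathbb E\Pi$. This gives

$$\mathbb E\big|\mathbb E(\Pi|\mathcal E_t)-\mathbb E\Pi\big|\le(CD)^D\exp\{-c(\log n)^2\}.$$

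Let $\mathcal A_t$ be the event that all these differences are at most $(np)^{-D}$ in absolute value. There are at most $(n+1)(2np)^D$ pairs $(t,\Pi)$, and $\log p\le\nu\log n$. Markov's inequality shows that $\bigcap_t\mathcal A_t$ holds w.p.a.1.

On $\mathcal A_t$, expanding $Y^q$ into monomials bounds the error by

$$(np)^{-D}\Big(\sum_i\|a_i\|_1\Big)^q\le(np)^{-D}(2np)^{q/2}\Big(\sum_i\|a_i\|_2^2\Big)^{q/2}.$$

Since $D\to\infty$, (b) follows. □

**Lemma A.2.** *Let $(U,W)$ be a Brownian motion with $\operatorname{var}U(1)=1$, $\operatorname{var}W(1)=\omega^2$ and any correlation, where $\omega\ge0$. Put $Y_l=U(l)-U(l-1)+\int_{l-1}^lW(z)\,dz$ for $l\in[d]$. Let $\Delta$ be the $(d-1)\times d$ first difference matrix, and let $P=(\Delta\Delta^\top)^{-1/2}\Delta$. Then $\Sigma(\omega)=\operatorname{var}(PY)$ is a continuous function of $\omega$ alone, and*

$$\det\Sigma(\omega)\ge d^{-1}(1+\omega/2)^{2(d-1)}.$$

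*Proof.* We have

$$Y_{l+1}-Y_l=\int_{l-1}^{l+1}\operatorname{sgn}(z-l)\,dU(z)+\int_{l-1}^{l+1}(1-|z-l|)\,dW(z).$$

This sequence has variance $2+2\omega^2/3$, first autocovariance $\omega^2/6-1$, and no other nonzero autocovariances. The terms involving the correlation cancel.

These are the autocovariances of $a_+\nu_l+a_-\nu_{l-1}$, where the $\nu_l$ are independent standard normal variables and $a_\pm=(\omega\pm\sqrt{4+\omega^2/3})/2$. Each term has conditional variance at least $a_+^2\ge(1+\omega/2)^2$ given its predecessors. Multiplying these variances and using $\det(\Delta\Delta^\top)=d$ proves the claim. □

**Lemma A.3.** *Let $(\zeta,f)$ be centered and jointly Gaussian, with $f\sim\mathcal N(0,I_n)$ and finite mutual information $\mathrm{MI}$. Let $E$ have $n$ rows and independent standard normal entries, and fix $s$ disjoint groups of $q$ columns. For a set $S$ containing one column from each group, let $\mathbb P_S$ be the law of $(\zeta,E)$ when $\zeta$ is drawn from its conditional law given $f=s^{-1/2}E\mathbf 1_S$. Let $\mathbb P$ be the average of the $\mathbb P_S$, and let $\mathbb Q$ be the product of the marginal laws of $\zeta$ and $E$. If for some fixed $\lambda\in(0,1]$*

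$$s\,q^{-\lambda}\exp\{\lambda(1+\lambda)\mathrm{MI}/s\}\to0, \tag{A.11}$$

*then the total variation distance between $\mathbb P$ and $\mathbb Q$ tends to zero.*

*Proof.* For $T\subseteq S$, let $L_T$ be the likelihood ratio of $(\zeta,E_T)$ under $\mathbb P_S$ relative to $\mathbb Q$. It does not depend on the choice of $S\supseteq T$, and $L_\emptyset=1$.

Fix $S$. Integrating out the columns outside $S$ gives $\mathbb E_S(L_{S'}|\zeta,E_S)=L_{S\cap S'}$. At most $q^{s-|T|}$ sets $S'$ have $S\cap S'=T$. By symmetry and Jensen's inequality, the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathbb E_S\log\Big(q^{-s}\sum_{S'}L_{S'}\Big)\le\mathbb E_S\log\Big(1+\sum_{\emptyset\ne T\subseteq S}q^{-|T|}L_T\Big)\le\frac1\lambda\sum_{\emptyset\ne T\subseteq S}q^{-\lambda|T|}\,\mathbb E_SL_T^\lambda.$$

The last step uses $\log(1+x)\le x^\lambda/\lambda$ and the subadditivity of $x\mapsto x^\lambda$.

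For a standard bivariate normal pair with correlation $\varrho$, the log likelihood ratio against independence is distributed as $-\frac12\log(1-\varrho^2)+\frac\varrho2(Z_1^2-Z_2^2)$, where $Z_1$ and $Z_2$ are independent standard normal variables. The $\lambda$th moment of the ratio is thus $(1-\varrho^2)^{-\lambda/2}(1-\lambda^2\varrho^2)^{-1/2}$.

Let $\varrho_i$ be the canonical correlations of $(\zeta,f)$, so that $\mathrm{MI}=-\frac12\sum_i\log(1-\varrho_i^2)$. With $t=|T|/s$, the canonical correlations of $(\zeta,E_T)$ are $\sqrt t\,\varrho_i$. Since $1-tx\ge(1-x)^t$ for $t\in[0,1]$ and $x\in[0,1)$,

$$\mathbb E_SL_T^\lambda=\prod_i(1-t\varrho_i^2)^{-\lambda/2}(1-\lambda^2t\varrho_i^2)^{-1/2}\le\exp\{t\lambda(1+\lambda)\mathrm{MI}\}.$$

Summing over $T$ gives

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac1\lambda\Big[\big(1+q^{-\lambda}e^{\lambda(1+\lambda)\mathrm{MI}/s}\big)^s-1\Big].$$

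The right side tends to zero by (A.11). Pinsker's inequality completes the proof. □
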